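# Exact Overflow Decay Rates for Multi-user MIMO Systems with Queue-Aware Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longest queue in a random-beamforming downlink with $M$ transmit antennas and $K$ users, each with $N$ antennas. The fading is i.i.d. Rayleigh, and the arrivals are Poisson with rate $\lambda_{tot}/K$ per user. For this system Chen and Lau gave a queue-aware algorithm and a lower bound $(1-\epsilon)\log K+O(1)$ on its overflow decay rate. We determine the optimal decay rate exactly when at most $S$ users may report their channels in a slot. For all sufficiently large $K$, every $S$ and every load below capacity, it is the smaller of two explicit quantities. It is attained by polling the $S$ longest queues, with any fixed update period. At a fixed total load, a constant number of reports per slot does exactly as well as full feedback for large $K$, and the rate is $\log K+\log\log\log K+\log(MN/\lambda_{tot})+o(1)$. In the same regime, the algorithm of Chen and Lau is within $K^{-1/3}$ of this optimum. The analysis rests on a min–max formula for the optimal decay rate that holds for overlapping feedback sets and heterogeneous users, under i.i.d. slots, light tails and a mild nondegeneracy condition. The closest earlier optimality theorem required disjoint feedback sets.

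## I. Introduction

Random beamforming lets a base station (BS) serve several users at once from a few scalar reports per user [2]. When traffic is bursty and feedback is scarce, the BS must decide whom to poll as well as whom to serve. A natural measure of these decisions is the exponential rate at which the probability that some queue exceeds a level $B$ decays in $B$.

Chen and Lau [1] proposed a two-timescale algorithm for this problem. It selects the reporting users from the queue lengths every $T$ slots, and it assigns the beams by queue-weighted rate in every slot. Their main result [1, Theorem 5] concerns i.i.d. Rayleigh fading, equal Poisson arrival rates and $T=1$. It is the lower bound

$$
I\ \ge\ (1-\epsilon)\log K+\log\frac{M}{\lambda_{tot}L}+\epsilon\log r_0+C, \tag{1}
$$

where $L$ is the packet length, $\epsilon$ is small, and $r_0,C$ are constants. For $T>1$ they subtract a further term [1, Theorem 6]. Their derivation approximates the departures by a Poisson variable, and it gives no upper bound.

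Optimal decay rates are known in related models. With full channel state information (CSI) and finitely many channel states, Stolyar [4] proved that the exponential rule of Shakkottai and Stolyar [3] is optimal. Venkataramanan and Lin [5], [6] connected such results to Lyapunov functions. With partial CSI, the throughput of polling long queues was studied in [7], [8]. The closest work on decay rates is that of Gopalan, Caramanis and Shakkottai [9]. They found an optimal policy for finitely many channel states when the sets of users that can be polled together are *disjoint*. Two difficulties separate these results from the system of [1].

- **Overlapping feedback sets.** A budget of $S$ reports allows any $S$ users to be polled together. For $1<S<K$ these sets overlap, so the optimality theorem of [9] does not apply.
- **Evaluation of the decay rate.** Decay rates are usually given by variational problems whose size grows with $K$. Even for symmetric longest-queue-first systems, one is left with a minimum over the number of queues that overflow together [11], [12]; see also [10].

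This paper addresses both difficulties. Theorem 1 gives the optimal decay rate, and a policy that attains it, for an arbitrary family of feedback sets. It assumes i.i.d. slots, light tails and nondegeneracy (Assumption 2).

Theorem 2, our main result, evaluates this rate in the Rayleigh–Poisson model of (1). For all sufficiently large $K$, uniformly in the feedback budget and in the load below capacity, the optimal rate is

$$
\min\{\theta_{\rm one},\,K\theta_{\rm all}\}.
$$

Each $\theta$ is the root of a scalar equation. The first term describes a user that has all the beams to itself, and the second describes all queues growing together. Corollary 1 expands this rate up to $o(1)$ at a fixed load and identifies the least feedback that attains it. Theorem 3 shows that, at a fixed load, the algorithm of [1] is within $K^{-1/3}$ of the optimum for large $K$ and every $T$. None of these results approximates the departure process.

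Section II describes the model, and Section III gives the algorithm. Section IV states the large deviation results, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. MU-MIMO Channel

The BS has $M$ antennas, and each of the $K$ users has $N$ antennas. In each slot the BS uses orthonormal beams $\phi_1,\dots,\phi_M$, drawn independently of the channels, with power $P$ per beam. Let $H_k^{(n)}$ be row $n$ of the channel matrix of user $k$, and let $g^i_{k,n}=|H_k^{(n)}\phi_i|^2$. Then

$$
\mathrm{SINR}^i_{k,n}=\frac{g^i_{k,n}}{\sum_{j\ne i}g^j_{k,n}+1/P}.
$$

As in [1], a polled user reports the best beam $i^*(k,n)$ of each antenna, together with its SINR. If beam $i$ is assigned to user $k$, it can carry

$$
r_k^i=\frac1L\log\Big(1+\max_{n:\,i^*(k,n)=i}\mathrm{SINR}^i_{k,n}\Big)
$$

packets. An empty maximum is zero. Logarithms are natural, and the bandwidth and slot length are absorbed into $L$.

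### B. Arrivals and Queues

Let $A_k(t)$ be the arrivals of user $k$ in slot $t$, and let $D_k(t)$ be the total rate of the beams assigned to it. The queues are real valued, start empty, and satisfy

$$
Q_k(t+1)=[Q_k(t)-D_k(t)]^++A_k(t).
$$

The main result uses the same distributions as (1).

**Assumption 1 (Rayleigh–Poisson model).** The channel entries are $\mathcal{CN}(0,1)$. The arrivals are Poisson with mean $\lambda=\lambda_{tot}/K>0$. All these variables are independent across users, antennas and slots.

Under Assumption 1 the $g^i_{k,n}$ are independent unit exponential variables.

### C. Feedback and Scheduling Policies

Let $\mathcal O$ be a nonempty family of nonempty subsets of $\{1,\dots,K\}$. In slot $t$, a *policy* first chooses a feedback set $\mathcal F(t)\in\mathcal O$. This choice may use the whole past, the current queues and independent randomization, but not the rates or arrivals of slot $t$. The policy then sees the reports and assigns each beam to at most one user in $\mathcal F(t)$.

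A budget of $S$ reports corresponds to $\mathcal O_S=\{\mathcal F:1\le|\mathcal F|\le S\}$. The family $\mathcal O_K$ also covers threshold feedback and average feedback constraints, since a policy may poll everyone and ignore some reports.

For $\theta\in\mathbb R_+^K$, define

$$
Z_{\mathcal F}(\theta)=\sum_{i=1}^M\max_{k\in\mathcal F}\theta_kr_k^i,
\qquad
G_{\mathcal F}(\theta)=\log\mathbb E\,e^{\langle\theta,A\rangle-Z_{\mathcal F}(\theta)}. \tag{2}
$$

Thus $Z_{\mathcal F}(\theta)$ is the largest value of $\langle\theta,D\rangle$ available after polling $\mathcal F$. Our first theorem needs only the following assumption.

**Assumption 2 (General model).** The rate arrays $(r_k^i(t))_{k,i}$ and the arrival vectors $A(t)$ form two independent i.i.d. sequences. Their entries are nonnegative and have moment generating functions that are finite everywhere. For every $\mathcal F\in\mathcal O$ and every nonzero $\theta\in\mathbb R_+^K$, the variable $\langle\theta,A\rangle-Z_{\mathcal F}(\theta)$ is not almost surely zero.

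Here the users may be heterogeneous, and their rates may be correlated within a slot. The last condition holds whenever the $A_k$ are independent and nonconstant. Assumption 1 implies Assumption 2, because $r_k^i\le L^{-1}\log(1+P\max_n g^i_{k,n})$.

### D. The Decay Rate

A general policy need not have a steady state, so we use time averages. Let $Q_{\max}=\max_kQ_k$ and $\pi_n(B)=n^{-1}\sum_{t=1}^n\Pr(Q_{\max}(t)>B)$. Define

$$
I^-=\liminf_{B\to\infty}\frac{-1}{B}\log\limsup_{n\to\infty}\pi_n(B),
\qquad
I^+=\limsup_{B\to\infty}\frac{-1}{B}\log\liminf_{n\to\infty}\pi_n(B).
$$

When $I^-=I^+$, the common value is the *decay rate* of the policy. It agrees with the steady-state decay rate used in [1] whenever the latter exists.

## III. The Two-timescale Scheduling Algorithm

Let $\Delta=\{w\in\mathbb R_+^K:\sum_kw_k=1\}$. For $w\in\Delta$, put

$$
\gamma_{\mathcal F}(w)=\sup\{x\ge0:G_{\mathcal F}(xw)\le0\}\in[0,\infty].
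$$

The function $x\mapsto G_{\mathcal F}(xw)$ is convex and vanishes at zero. It is therefore nonpositive up to $\gamma_{\mathcal F}(w)$ and positive beyond it.

We use the following version of the exponential-rule weights of [3]:

$$
\beta(q)=\sqrt{1+\|q\|_1},\qquad
w_k(q)=\frac{e^{q_k/\beta(q)}}{\sum_le^{q_l/\beta(q)}}. \tag{3}
$$

**Algorithm 1.** Fix an update period $T\ge1$, and break ties by any fixed rule.

- *Stage I.* At each time $t\in\{0,T,2T,\dots\}$, choose $\mathcal F\in\mathcal O$ to maximize $\gamma_{\mathcal F}(w(Q(t)))$. Keep this set for $T$ slots.
- *Stage II.* In every slot $t$, assign beam $i$ to a user $k\in\mathcal F$ that maximizes $w_k(Q(t))\,r_k^i(t)$.

In general, Stage I uses the channel and arrival statistics. For the system of [1] it needs only a sort.

**Lemma 1 (Polling the longest queues).** *Under Assumption 1, let $\mathcal O=\mathcal O_S$. For every $\theta\in\mathbb R_+^K$, a set of $S$ users with the largest $\theta_k$ minimizes $G_{\mathcal F}(\theta)$. Hence Stage I may poll the $S$ longest queues.*

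*Proof.* Call this set $\mathcal F^*$, and take $\mathcal F\in\mathcal O_S$. Map the user with the $j$th largest weight in $\mathcal F$ to the user with the $j$th largest weight in $\mathcal F^*$. This injection $\sigma$ satisfies $\theta_{\sigma(k)}\ge\theta_k$. Since the users' rates are exchangeable,

$$
Z_{\mathcal F}(\theta)\le\sum_i\max_{k\in\mathcal F}\theta_{\sigma(k)}r_k^i
\overset{d}{=}Z_{\sigma(\mathcal F)}(\theta)\le Z_{\mathcal F^*}(\theta).
$$

The arrival term in (2) does not depend on $\mathcal F$, which proves the first claim. The weights (3) are ordered as the queues are, which proves the second. ∎

## IV. Large Deviation Analysis of the Longest Queue

### A. The Optimal Decay Rate for Arbitrary Feedback Sets

We begin with a drift criterion. It follows the exponential drift method of Hajek [13], and it matches the scheduling weights to a Lyapunov function as in [6]. The second choice of weights below is needed for the algorithm of [1].

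**Lemma 2 (Drift criterion).** *Suppose Assumption 2 holds. Let $w(q)$ be either the weights (3), or $w(q)=q/\|q\|_2$ with $w(0)=0$. Every $T$ slots, choose a set $\mathcal F(q)$ as a function of the current queue vector $q$, and run Stage II with the weights $w$. If $\gamma>0$ and*

$$
\limsup_{\|q\|_1\to\infty}G_{\mathcal F(q)}(\gamma w(q))<0, \tag{4}
$$

*then $\sup_t\mathbb E\,e^{\gamma Q_{\max}(t)}<\infty$. In particular, $I^-\ge\gamma$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Optimal decay rate).** *Under Assumption 2, define*

$$
I(\mathcal O)=\inf_{w\in\Delta}\ \max_{\mathcal F\in\mathcal O}\ \gamma_{\mathcal F}(w). \tag{5}
$$

*(a) Every policy satisfies $I^+\le I(\mathcal O)$.*

*(b) For every $T\ge1$, Algorithm 1 has decay rate exactly $I(\mathcal O)$.*

*Proof.* See Appendix B. ∎

**Remark 1 (Relation to earlier work).** The converse tilts the observed randomness by a martingale, an idea used for partial CSI in [9]. Here the tilt and the choice of feedback set are governed by the same function $G_{\mathcal F}$, so the two bounds meet whether or not the sets overlap. Unlike the policy of [9], our Stage I uses statistics when the users are heterogeneous. That infrequent queue information can preserve a decay rate was shown for parallel queues in [12], and bounded delays are also noted in [9].

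### B. The Exact Decay Rate of the MU-MIMO System

From now on Assumption 1 holds, and $M,N,P,L$ are fixed. Define

$$
R_s=\sum_{i=1}^M\max_{k\le s}r_k^i,\qquad
C_s=\mathbb ER_s,\qquad
\psi_s(x)=-\log\mathbb E\,e^{-xR_s}.
$$

Thus $C_s$ is the largest mean sum rate with $s$ reports, which we call the capacity. It satisfies $C_1\le C_s\le sC_1$. The function $\psi_s$ is increasing and concave, with $\psi_s(0)=0$ and $\psi_s'(0)=C_s$. Both $C_s$ and $\psi_s$ are nondecreasing in $s$. Let $W_k=\max_ir_k^i$, and write $W$ for a generic copy.

**Lemma 3 (Properties of the rates).**

*(a) The law of $W$ is continuous and has unbounded support. With $x_0=(\log2)/L$, there is $h>0$ such that $\Pr(W>x+y\mid W>x)\le e^{-hy}$ for all $x\ge x_0$ and $y\ge0$.*

*(b) As $s\to\infty$, $C_s\to\infty$ and $\mathbb ER_s^2=O(\log^2s)$.*

*(c) As $x\to\infty$, $\psi_1(x)=MN\log x+O(1)$.*

*Proof.* See Appendix C. ∎

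The next lemma shows that small unequal weights give the scheduler a definite advantage over equal weights with the same mean. It is uniform in the number of reports.

**Lemma 4 (Gain from unequal weights).** *Let $\varepsilon=K^{-1/3}$. For all $K$ above a threshold depending only on $M,N,P,L$, the following hold for every $1\le s\le K$.*

*(a) $\psi_s'(x)\ge C_s/2$ for $0\le x\le\varepsilon$.*

*(b) Let $\theta_1,\dots,\theta_s\in[0,\varepsilon]$, and put $b=s^{-1}\sum_{k\le s}\theta_k$ and $u=s^{-1}\sum_{k\le s}(\theta_k-b)^2$. Then*

$$
-\log\mathbb E\,e^{-Z_{\{1,\dots,s\}}(\theta)}\ \ge\ \psi_s(b)+C_Ku.
$$

*Proof.* See Appendix D. ∎

Suppose that $\lambda_{tot}<C_S$, which implies $\lambda<C_1$. Define $\theta_{\rm one}$ and $\theta_{\rm all}$ as the positive solutions of

$$
\lambda(e^{\theta_{\rm one}}-1)=\psi_1(\theta_{\rm one}),
\qquad
\lambda_{tot}(e^{\theta_{\rm all}}-1)=\psi_S(\theta_{\rm all}). \tag{6}
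$$

They exist and are unique by convexity. Between zero and each root, the left side of the corresponding equation is at most the right side. The root $\theta_{\rm one}$ does not depend on $S$, and $\theta_{\rm all}$ does not depend on $K$.

**Theorem 2 (Exact decay rate).** *Under Assumption 1, there is $K_0=K_0(M,N,P,L)$ with the following property. For all $K\ge K_0$, all $1\le S\le K$ and all $0<\lambda_{tot}<C_S$,*

$$
\boxed{\,I(\mathcal O_S)=\min\{\theta_{\rm one},\,K\theta_{\rm all}\}.\,} \tag{7}
$$

*For every $T\ge1$, this is the decay rate of Algorithm 1 when it polls the $S$ longest queues. No policy with at most $S$ reports per slot does better.*

*For $S=1$, the conclusion holds for every $K\ge1$. If $\lambda_{tot}\ge C_S$, then $I(\mathcal O_S)=0$ for every $K\ge S$.*

*Proof.* See Appendix E. ∎

The threshold $K_0$ depends on neither $S$ nor $\lambda_{tot}$. Both may therefore vary with $K$, and the load may be arbitrarily close to capacity.

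**Corollary 1 (Fixed load and heavy traffic).** *Suppose Assumption 1 holds.*

*(a) Fix $\lambda_{tot}$, and let $S_0=\min\{S:C_S>\lambda_{tot}\}$. For all sufficiently large $K$, we have $I(\mathcal O_S)=0$ for $S<S_0$, and $I(\mathcal O_S)=\theta_{\rm one}$ for $S_0\le S\le K$. Moreover,*

$$
\theta_{\rm one}=\log K+\log\log\log K+\log\frac{MN}{\lambda_{tot}}+O\Big(\frac1{\log\log K}\Big). \tag{8}
$$

*(b) Fix $S$. If $K\to\infty$ and $\delta=C_S-\lambda_{tot}\downarrow0$, at any relative speed, then*

$$
I(\mathcal O_S)=(1+o(1))\min\Big\{\log K,\ \frac{2K\delta}{C_S+\operatorname{Var}R_S}\Big\}.
$$

*Proof.* See Appendix F. ∎

**Remark 2 (The feedback that is needed).** The number $S_0$ does not grow with $K$. At a fixed load and for large $K$, the smallest budget whose capacity exceeds the load already gives the full-feedback decay rate. That rate is the one a user would have if the other $K-1$ users were absent. The expansion (8) converges slowly, so (6) should be used for numerical values.

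### C. The Algorithm of Chen and Lau

The algorithm of [1] has a parameter $V\ge0$ that prices feedback. Let $q_{(1)}\ge\dots\ge q_{(K)}$ be the ordered queue lengths, and let

$$
\hat\eta(s)=\frac Ms\,\mathbb E\log\Big(1+\max_{k\le s,\ n\le N}\mathrm{SINR}^1_{k,n}\Big).
$$

Every $T$ slots, the algorithm selects

$$
s(q)\in\arg\max_{1\le s\le K}\Big\{\hat\eta(s)\sum_{k\le s}q_{(k)}-Vs\Big\} \tag{9}
$$

and polls the $s(q)$ longest queues. In each slot it assigns beam $i$ to the polled user with the largest $Q_k(t)r_k^i(t)$.

**Theorem 3 (Decay rate of the algorithm of [1]).** *Under Assumption 1, fix $\lambda_{tot}$. There is $K_1=K_1(M,N,P,L,\lambda_{tot})$ such that, for all $K\ge K_1$, $V\ge0$ and $T\ge1$, this algorithm satisfies*

$$
\theta_{\rm one}-K^{-1/3}\ \le\ I^-\ \le\ I^+\ \le\ \theta_{\rm one}.
$$

*Proof.* See Appendix G. ∎

Together with (8), this gives three comparisons at a fixed load.

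- *Improvement of (1).* For the same algorithm, the factor $1-\epsilon$ disappears and a divergent second term appears. The constant term is identified, and the upper bound matches up to $o(1)$.
- *Effect of the update period.* A fixed $T>1$ costs Algorithm 1 nothing in decay rate. It costs the algorithm of [1] at most $K^{-1/3}$. The prefactor of the overflow probability may still depend on $T$.
- *Effect of the antennas.* Up to $o(1)$, they enter only through the diversity order $MN$. The values of $P$ and $L$ do not affect the first three terms of (8).

**Remark 3 (The CSI-only baseline).** Suppose each beam goes to the user with the best reported rate. Then $D_1(t)$ is i.i.d., and $\Pr(D_1>0)\le M/K$. Apply Theorem 1(a) to queue 1 alone, with one beam of rate $D_1$. Since $\mathbb Ee^{-xD_1}\ge1-M/K$, we obtain, for $K>M$,

$$
I^+\le\log\Big(1-\frac{K\log(1-M/K)}{\lambda_{tot}}\Big)\ \longrightarrow\ \log\Big(1+\frac M{\lambda_{tot}}\Big).
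$$

For fixed $M$ and $\lambda_{tot}$, the baseline decay rate is therefore bounded in $K$. The growth suggested by the approximation in [1, Corollary 1] does not occur, and the advantage of queue awareness is larger than estimated there.

## V. Conclusions

We obtained the optimal overflow decay rate for arbitrary families of feedback sets under Assumption 2. For the Rayleigh–Poisson downlink with many users, it reduces to two scalar equations at every feedback budget and every load below capacity. Polling the longest queues and assigning beams by the exponential rule attains it without knowledge of the statistics. At a fixed load, the algorithm of Chen and Lau attains it up to a vanishing additive error.

Optimality here is among feedback and scheduling policies for the given beams and reports, with fading independent across slots. We have not treated time-correlated fading, or decided whether (7) holds for small $K$ when $S\ge2$.

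## Appendix A. Proof of Lemma 2

For the weights (3), put $\Phi(q)=\beta(q)\log\sum_ke^{q_k/\beta(q)}$. For the other weights, put $\Phi(q)=\|q\|_2$. In both cases $\Phi(q)\ge\max_kq_k$, and $\Phi$ is Lipschitz in $\|\cdot\|_1$ with some constant $c$.

Fix $\rho>0$. We claim that, as $\|q\|_1\to\infty$, uniformly over $q'\in\mathbb R_+^K$ with $\|q'-q\|_1\le\rho$,

$$
\|w(q')-w(q)\|_\infty\to0,\qquad
\Phi(q')-\Phi(q)-\langle w(q),q'-q\rangle\to0,\qquad
\max_{k:\,q_k\le2\rho}w_k(q)\to0. \tag{10}
$$

For the Euclidean norm this is immediate. For (3), the first limit follows from $|\partial_l(q_k/\beta)|\le2/\beta$. The second limit, and the Lipschitz property, follow from

$$
\partial_k\Phi=w_k+\frac1{2\beta}\sum_lw_l\log\frac1{w_l},
$$

in which the sum lies in $[0,\log K]$. The third limit follows from $w_k\le\exp((q_k-\|q\|_1/K)/\beta)$.

Consider one period that starts at time $0$ in state $q$. Write $\mathcal F=\mathcal F(q)$, and let $Z_{\mathcal F}(\theta;t)$ be the value of $Z_{\mathcal F}(\theta)$ in slot $t$. Put

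$$
U=\sum_{t<T}\Big(\|A(t)\|_1+\sum_{k,i}r_k^i(t)\Big).
$$

All exponential moments of $U$ are finite, and $\|Q(t)-q\|_1\le U$ for $0\le t\le T$. Write

$$
Q(t+1)=Q(t)+A(t)-D(t)+\nu(t),\qquad \nu_k(t)=[D_k(t)-Q_k(t)]^+.
$$

We first work on the event $\{U\le\rho\}$. Each $o(1)$ below is deterministic and tends to zero as $\|q\|_1\to\infty$, with $\rho$ fixed.

On this event $\nu_k(t)\le\rho$, and $\nu_k(t)>0$ implies $q_k\le2\rho$. Hence $\langle w(q),\nu(t)\rangle=o(1)$ by (10). Stage II gives $\langle w(Q(t)),D(t)\rangle=Z_{\mathcal F}(w(Q(t));t)$. Replacing $w(Q(t))$ by $w(q)$ changes each side by $o(1)$. Therefore

$$
\Phi(Q(T))-\Phi(q)\le\sum_{t<T}\big(\langle w(q),A(t)\rangle-Z_{\mathcal F}(w(q);t)\big)+o(1).
$$

On $\{U>\rho\}$, the left side is at most $cU$. Since the slots are independent,

$$
\mathbb E_q\,e^{\gamma(\Phi(Q(T))-\Phi(q))}\le
e^{TG_{\mathcal F}(\gamma w(q))+o(1)}+\mathbb E[e^{\gamma cU};U>\rho].
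$$

By (4), we can first choose $\rho$ large and then take $\|q\|_1$ large, so that the right side is at most a fixed $\kappa<1$. For the remaining bounded set of $q$, the expectation $\mathbb E_qe^{\gamma\Phi(Q(T))}$ is bounded. Thus, for some finite $c'$,

$$
\mathbb E\,e^{\gamma\Phi(Q((j+1)T))}\le\kappa\,\mathbb E\,e^{\gamma\Phi(Q(jT))}+c'.
$$

These moments are therefore bounded in $j$. Within a period they increase by a factor of at most $\mathbb Ee^{\gamma cU}$. This proves the moment bound, and Markov's inequality gives $I^-\ge\gamma$. ∎

## Appendix B. Proof of Theorem 1

*Part (a).* We may assume that $I(\mathcal O)<\infty$. Fix $\gamma>I(\mathcal O)$. By (5), some $w\in\Delta$ satisfies $G_{\mathcal F}(\gamma w)>0$ for every $\mathcal F\in\mathcal O$.

Fix a policy and a time $t_0$, and put

$$
\xi_t=\langle w,A(t)\rangle-Z_{\mathcal F(t)}(w;t),\qquad
\Sigma_j=\sum_{t=t_0}^{t_0+j-1}\xi_t.
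$$

The queue recursion gives $\langle w,Q(t+1)\rangle\ge\langle w,Q(t)\rangle+\xi_t$. Hence

$$
Q_{\max}(t_0+j)\ge\langle w,Q(t_0+j)\rangle\ge\Sigma_j. \tag{11}
$$

The set $\mathcal F(t)$ is chosen before the randomness of slot $t$ is seen. It follows that

$$
\Lambda_j=\exp\Big(\gamma\Sigma_j-\sum_{t=t_0}^{t_0+j-1}G_{\mathcal F(t)}(\gamma w)\Big)
$$

is a positive martingale of mean one. It satisfies $\Lambda_j\le e^{\gamma\Sigma_j}$.

Put $d=\min_{\mathcal F}G_{\mathcal F}(\gamma w)/\gamma>0$ and $n=\lceil2B/d\rceil$. Let $\widetilde\Pr$ have density $\Lambda_n$ with respect to $\Pr$. Under $\widetilde\Pr$, given the past and $\mathcal F(t)=\mathcal F$, the mean of $\xi_t$ is the derivative of $x\mapsto G_{\mathcal F}(xw)$ at $\gamma$. By convexity this mean is at least $d$. The conditional second moment is at most a constant $v$, since $\mathcal O$ is finite.

Chebyshev's inequality for the centered martingale, and a union bound, now give

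$$
\widetilde\Pr(\Sigma_n\le B)\le\frac{nv}{B^2},\qquad
\widetilde\Pr\Big(\max_{t_0\le t<t_0+n}\xi_t>B^{2/3}\Big)\le\frac{nv}{B^{4/3}}.
$$

Let $\tau=\min\{j:\Sigma_j>B\}$ and $E=\{\tau\le n,\ \Sigma_\tau\le B+B^{2/3}\}$. For large $B$ we have $\widetilde\Pr(E)\ge1/2$, uniformly in $t_0$. The event $E$ is determined by time $\tau\wedge n$, so

$$
\tfrac12\le\widetilde\Pr(E)=\mathbb E[\Lambda_\tau;E]\le e^{\gamma(B+B^{2/3})}\Pr(E).
$$

By (11), every window of $n$ slots therefore satisfies

$$
\sum_{j=1}^n\Pr(Q_{\max}(t_0+j)>B)\ge\tfrac12e^{-\gamma(B+B^{2/3})}.
$$

Average over consecutive windows. Since $n=O(B)$, we obtain $I^+\le\gamma$. Now let $\gamma\downarrow I(\mathcal O)$.

*Part (b).* If $I(\mathcal O)=0$, part (a) suffices. Otherwise take $0<\gamma<\gamma'<I(\mathcal O)$. By Stage I and (5), each pair $(\mathcal F(q),w(q))$ belongs to the compact set

$$
\mathcal K=\{(\mathcal F,w)\in\mathcal O\times\Delta:G_{\mathcal F}(\gamma'w)\le0\}.
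$$

Take a pair in $\mathcal K$. By Assumption 2, the function $x\mapsto G_{\mathcal F}(xw)$ is either strictly convex or linear with nonzero slope. It vanishes at $0$ and is nonpositive at $\gamma'$, so it is negative at $\gamma$.

By continuity, $\max_{\mathcal K}G_{\mathcal F}(\gamma w)<0$. Lemma 2 gives $I^-\ge\gamma$. Let $\gamma\uparrow I(\mathcal O)$ and use part (a). ∎

## Appendix C. Proof of Lemma 3

Let $\Gamma=\max_{n,i}\mathrm{SINR}^i_{1,n}$, so that $W_1=L^{-1}\log(1+\Gamma)$.

*(a)* A single SINR has tail $p(x)=e^{-x/P}(1+x)^{1-M}$ [2]. Hence $W$ has a continuous law with unbounded support. Two beams on the same antenna cannot both have SINR above $1$. Thus, for $x\ge1$,

$$
\Pr(\Gamma>x)=1-(1-Mp(x))^N\le NMp(x).
$$

We have $Mp(1)<1$ and $-p'/p\ge1/P$. On $[1,\infty)$, the hazard rate of $\Gamma$ is therefore at least $(1-Mp(1))^{N-1}/P$. Passing from $\Gamma$ to $W$ multiplies the hazard rate by $L(1+x)\ge L$. This proves (a).

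*(b)* We have

$$
\max_{k\le s}W_k\le R_s\le M\max_{k\le s}W_k. \tag{12}
$$

Unbounded support gives $C_s\to\infty$. Also, $\Pr(R_s>My)\le\min\{1,\,s\,\mathbb E[e^W]e^{-y}\}$. Integrating this bound gives $\mathbb ER_s^2=O(\log^2s)$.

*(c)* Let $g^*=\max_{n,i}g^i_{1,n}$. Then

$$
\frac{g^*}{(M-1)g^*+1/P}\le\Gamma\le Pg^*.
$$

By (12), there are positive constants $c_1,c_2$ with $c_1\min\{g^*,1\}\le R_1\le c_2g^*$. Consequently,

$$
\mathbb Ee^{-c_2xg^*}\le\mathbb Ee^{-xR_1}\le\mathbb Ee^{-c_1xg^*}+e^{-c_1x}.
$$

The variable $g^*$ is the maximum of $MN$ independent unit exponentials, so $\mathbb Ee^{-xg^*}=\prod_{j=1}^{MN}j/(j+x)$. Both bounds are thus of order $x^{-MN}$. ∎

## Appendix D. Proof of Lemma 4

*(a)* By Lemma 3(b), $\varepsilon\,\mathbb ER_K^2\le C_1/2$ for large $K$. For $x\le\varepsilon$, it follows that

$$
\psi_s'(x)\ge\mathbb E[R_se^{-xR_s}]\ge C_s-\varepsilon\,\mathbb ER_K^2\ge C_s/2.
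$$

*(b)* For $s=1$ the claim is an equality, so let $s\ge2$. Write $Z=Z_{\{1,\dots,s\}}(\theta)$.

Let $D_k^0$ be the service of user $k$ when each beam goes to the largest rate among the first $s$ users. Positive rates tie with probability zero. By exchangeability, every nonnegative function $\varphi$ satisfies

$$
\mathbb E[D_k^0\varphi(R_s)]=s^{-1}\mathbb E[R_s\varphi(R_s)]. \tag{13}
$$

Put $Y=\sum_{k\le s}\theta_kD_k^0$. Then $0\le Y\le Z\le\varepsilon R_s$, and $Z-Y$ is a sum of nonnegative terms, one for each beam.

*Step 1: the max-rate assignment.* The second derivative of $e^{-x}$ is at most $1$ on $[0,\infty)$. Hence

$$
e^{-Y}\le e^{-bR_s}-e^{-bR_s}(Y-bR_s)+\tfrac12(Y-bR_s)^2.
$$

The linear term has mean zero by (13). By Cauchy–Schwarz,

$$
(Y-bR_s)^2\le R_s\sum_k(\theta_k-b)^2D_k^0,
$$

and the right side has mean $u\,\mathbb ER_s^2$. Moreover, $e^{-Y}-e^{-Z}\ge(Z-Y)e^{-\varepsilon R_s}$. Therefore

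$$
\mathbb Ee^{-Z}\le\mathbb Ee^{-bR_s}+\tfrac12u\,\mathbb ER_K^2-\mathbb E[(Z-Y)e^{-\varepsilon R_s}]. \tag{14}
$$

*Step 2: the gain from reassigning one beam.* Let $\iota_k$ be the almost surely unique beam that attains $W_k$. By symmetry of the beams, $\iota_k$ is uniform and independent of $W_k$.

Let $X_1>X_2$ be the two largest of $W_1,\dots,W_s$, attained by users $J$ and $J'$. The pair $(J,J')$ is uniform over ordered pairs of distinct users, and it is independent of $(X_1,X_2)$. The event $\{\iota_J=\iota_{J'}\}$ has probability $1/M$ and is independent of all the $W_k$. On this event, the term of $Z-Y$ for that beam gives

$$
Z-Y\ge\theta_{J'}X_2-\theta_JX_1.
$$

Fix users $j,j'$ with $\delta=\theta_{j'}-\theta_j\in(0,\varepsilon]$. Consider the event

$$
E_\delta=\Big\{x_0\le X_2\le\frac1\varepsilon,\quad X_1-X_2\le\frac{\delta x_0}{2\varepsilon}\Big\}.
$$

On $E_\delta$ we have

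$$
\theta_{j'}X_2-\theta_jX_1=\delta X_2-\theta_j(X_1-X_2)\ge\frac{\delta x_0}2,
\qquad
\varepsilon R_s\le M\varepsilon X_1\le M(1+x_0).
$$

Put $p_0=\frac12\Pr(W\ge x_0)^2>0$. For large $K$, uniformly in $2\le s\le K$,

$$
\Pr(x_0\le X_2\le1/\varepsilon)\ge\Pr(W\ge x_0)^2-K\Pr(W>K^{1/3})\ge p_0.
$$

Given $X_2=x$, the law of $X_1$ is that of $W$ conditioned on $W>x$. Lemma 3(a) and the concavity of $1-e^{-y}$ then give

$$
\Pr(E_\delta)\ge p_0\big(1-e^{-hx_0\delta/(2\varepsilon)}\big)\ge p_0\big(1-e^{-hx_0/2}\big)\frac\delta\varepsilon.
$$

Now sum over the possible values $(j,j')$ of $(J,J')$. Since $\sum_{j<j'}(\theta_j-\theta_{j'})^2=s^2u$, we obtain

$$
\mathbb E[(Z-Y)e^{-\varepsilon R_s}]\ge\frac c\varepsilon\cdot\frac{s^2u}{s(s-1)}\ge\frac{cu}\varepsilon,
\qquad
c=\frac{x_0p_0}{2M}e^{-M(1+x_0)}\big(1-e^{-hx_0/2}\big).
$$

*Step 3: conclusion.* By Lemma 3(b), $cK^{1/3}-\frac12\mathbb ER_K^2\ge C_K$ for large $K$. Thus (14) gives

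$$
\mathbb Ee^{-Z}\le e^{-\psi_s(b)}-C_Ku\le e^{-\psi_s(b)}(1-C_Ku)\le e^{-\psi_s(b)-C_Ku}.\qquad\text{∎}
$$

## Appendix E. Proof of Theorem 2

By Theorem 1 and Lemma 1, it suffices to evaluate (5).

*Upper bound.* At $w=(1,0,\dots,0)$, we have $\max_{\mathcal F}\gamma_{\mathcal F}(w)=\theta_{\rm one}$. At the uniform vector $w$,

$$
G_{\mathcal F}(xw)=\lambda_{tot}(e^{x/K}-1)-\psi_{|\mathcal F|}(x/K).
$$

Here $\max_{\mathcal F}\gamma_{\mathcal F}(w)$ equals $K\theta_{\rm all}$ if $\lambda_{tot}<C_S$, and it equals zero otherwise. This proves the upper bound in (7) and the last assertion of the theorem.

*Lower bound.* Put $\gamma=\min\{\theta_{\rm one},K\theta_{\rm all}\}$. Take any $\theta\in\mathbb R_+^K$ with $\|\theta\|_1=\gamma$, and relabel the users so that $\theta_1\ge\dots\ge\theta_K$. We must show that

$$
G:=G_{\{1,\dots,S\}}(\theta)=\lambda\sum_k(e^{\theta_k}-1)+\log\mathbb Ee^{-Z_{\{1,\dots,S\}}(\theta)}\le0.
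$$

Write $m=\theta_1$ and $a=\gamma/K$, so that $a\le m\le\gamma$.

*Step 1: a one-user bound.* Convexity gives $e^{\theta_k}-1\le\theta_k(e^m-1)/m$. Assigning all the beams to user 1 gives $Z_{\{1,\dots,S\}}(\theta)\ge mR_1$. Hence $G\le0$ whenever

$$
f(m)\ge\lambda\gamma,\qquad\text{where}\quad f(x)=\frac{x\,\psi_1(x)}{e^x-1}. \tag{15}
$$

The function $\psi_1$ is positive and concave on $(0,\infty)$. The function $(e^x-1)/x=\int_0^1e^{xy}dy$ is log-convex. Thus $f$ is log-concave, and the set of $m$ that satisfy (15) is an interval. This interval contains $\gamma$, because $\gamma\le\theta_{\rm one}$.

If $S=1$, then $a\le\theta_{\rm all}$ gives $f(a)\ge\lambda_{tot}a=\lambda\gamma$. The interval then contains $[a,\gamma]$, which proves the case $S=1$ for every $K$.

For general $S$, put $\varepsilon=K^{-1/3}$. Take $K$ large enough that $\varepsilon\le1/2$ and Lemma 4 applies.

*Step 2: the case $m\ge\varepsilon$.* By (6),

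$$
\lambda\theta_{\rm one}^3/6\le\psi_1(\theta_{\rm one})\le C_1\theta_{\rm one}.
$$

Since $\lambda<C_K/K$, Lemma 3(b) gives

$$
\lambda\gamma\le\lambda\theta_{\rm one}\le\sqrt{6C_1\lambda}\le\sqrt{6C_1C_K/K}=o(\varepsilon).
$$

This bound involves neither $S$ nor $\lambda_{tot}$. On the other hand, $f(\varepsilon)/\varepsilon\to C_1>0$. For large $K$, the interval of Step 1 therefore contains $\varepsilon$ as well as $\gamma$. It contains $m\in[\varepsilon,\gamma]$, so $G\le0$.

*Step 3: the case $m<\varepsilon$.* Let $b$ and $u$ be the mean and variance of $\theta_1,\dots,\theta_S$, as in Lemma 4. Then $a\le b\le\varepsilon$. For $k>S$ we have $0\le b-\theta_k\le\varepsilon$, and $\sum_{k>S}(b-\theta_k)=K(b-a)$. Hence

$$
\sum_k(\theta_k-a)^2\le\sum_k(\theta_k-b)^2\le Su+\varepsilon K(b-a).
$$

Taylor expansion about $a$, with $e^\varepsilon\le2$, gives

$$
\lambda\sum_k(e^{\theta_k}-1)\le\lambda_{tot}\big[e^a-1+u+\varepsilon(b-a)\big].
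$$

Both parts of Lemma 4 give

$$
-\log\mathbb Ee^{-Z_{\{1,\dots,S\}}(\theta)}\ge\psi_S(a)+\tfrac12C_S(b-a)+C_Ku.
$$

Since $\lambda_{tot}<C_S\le C_K$ and $\varepsilon\le1/2$, subtraction yields

$$
G\le\lambda_{tot}(e^a-1)-\psi_S(a)\le0.
$$

The last inequality uses $a\le\theta_{\rm all}$. Every condition imposed on $K$ depends only on $M,N,P,L$. ∎

## Appendix F. Proof of Corollary 1

As $\lambda\to0$, equation (6) forces $\theta:=\theta_{\rm one}\to\infty$. By Lemma 3(c), $\lambda e^\theta=MN\log\theta+O(1)$. Hence

$$
\theta=\log(1/\lambda)+\log(MN\log\theta)+O(1/\log\theta). \tag{16}
$$

In particular, $\theta\sim\log(1/\lambda)$.

*(a)* For fixed $\lambda_{tot}$ we have $\log\theta=\log\log K+o(1)$. Substitution into (16) gives (8).

The number $S_0$ is finite by Lemma 3(b). The root $\theta_{\rm all}$ is nondecreasing in $S$ and does not depend on $K$. For $S\ge S_0$, the quantity $K\theta_{\rm all}$ is therefore at least a fixed positive multiple of $K$. It exceeds $\theta_{\rm one}$ for large $K$, and Theorem 2 gives the claim.

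*(b)* The ratio $\psi_S(x)/(e^x-1)$ decreases strictly from $C_S$, so $\theta_{\rm all}\to0$ as $\delta\downarrow0$. Expanding the second equation in (6) gives

$$
\delta=\tfrac12(\lambda_{tot}+\operatorname{Var}R_S)\,\theta_{\rm all}+O(\theta_{\rm all}^2).
$$

Also, $\theta_{\rm one}\sim\log K$ by (16). Substituting both estimates into (7) proves (b). ∎

## Appendix G. Proof of Theorem 3

The upper bound follows from Theorem 1(a), applied to $\mathcal O_K$ with $w=(1,0,\dots,0)$.

For the lower bound, put $\varepsilon=K^{-1/3}$ and $\gamma=\theta_{\rm one}-\varepsilon$. By (8), $\gamma\sim\log K$. The beam assignment of [1] is Stage II with $w(q)=q/\|q\|_2$, so it suffices to verify (4).

Put $\theta=\gamma q/\|q\|_2$, and relabel the users so that $\theta_1\ge\dots\ge\theta_K$. Write $m=\theta_1\le\gamma$, $s=s(q)$ and $G=G_{\{1,\dots,s\}}(\theta)$.

*The case $m\ge\varepsilon$.* The function $e_2(x)=(e^x-1-x)/x^2$ is increasing and convex on $(0,\infty)$. We have $\|\theta\|_2=\gamma$ and $\|\theta\|_1\le\sqrt K\gamma$. Also, the longest queue is polled. Therefore

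$$
G\le\chi(m),\qquad\text{where}\quad
\chi(x)=\lambda\sqrt K\gamma+\lambda\gamma^2e_2(x)-\psi_1(x).
$$

The function $\chi$ is convex, so it suffices to check the endpoints of $[\varepsilon,\gamma]$. At the left endpoint, for large $K$,

$$
\chi(\varepsilon)=O(K^{-1/2}\log K)-(C_1+o(1))\varepsilon<0.
$$

For the right endpoint, let $\ell(x)=\lambda(e^x-1)-\psi_1(x)$. On $[\gamma,\theta_{\rm one}]$, for large $K$,

$$
\ell'(x)\ge e^{-1}\lambda e^{\theta_{\rm one}}-C_1\ge e^{-1}\psi_1(\theta_{\rm one})-C_1\ge1,
$$

by Lemma 3(c). Since $\ell(\theta_{\rm one})=0$, this gives $\ell(\gamma)\le-\varepsilon$. Hence

$$
\chi(\gamma)\le\lambda\sqrt K\gamma+\ell(\gamma)\le O(K^{-1/2}\log K)-\varepsilon<0.
$$

Thus $G\le\max\{\chi(\varepsilon),\chi(\gamma)\}<0$, uniformly in $q$.

*The case $m<\varepsilon$.* Put $a=\|\theta\|_1/K\ge\gamma/K$ and $b=s^{-1}\sum_{k\le s}\theta_k$. For $1\le j\le K$, let $\hat C_j=j\hat\eta(j)/L$. The definition of $\hat\eta$ and (12) give

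$$
C_j\le\hat C_j\le M\,\mathbb E\max_{k\le j}W_k\le MC_j.
$$

In (9), compare the chosen $s$ with the choice $K$, and multiply by $\gamma/(L\|q\|_2)$. This yields

$$
MC_sb\ge\hat C_sb\ge\hat C_Ka-\frac{\gamma VK}{L\|q\|_2}\ge C_Ka-\frac{\gamma VK}{L\|q\|_2}.
$$

By Lemma 4,

$$
-\log\mathbb Ee^{-Z_{\{1,\dots,s\}}(\theta)}\ge\psi_s(b)\ge C_sb/2.
$$

The arrival term of $G$ is at most $2\lambda_{tot}a$. Therefore

$$
G\le-\Big(\frac{C_K}{2M}-2\lambda_{tot}\Big)a+\frac{\gamma VK}{2ML\|q\|_2}.
$$

By Lemma 3(b), the bracket is at least $1$ for large $K$. In this case the upper limit of $G$ as $\|q\|_1\to\infty$ is thus at most $-\gamma/K<0$.

The two cases prove (4). None of the conditions on $K$ involves $V$ or $T$. Lemma 2 now gives $I^-\ge\gamma$. ∎
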